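# $k$-DNF Is Learnable Without Knowing the Attribute Noise Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

It has been known since 1988 that $k$-DNF formulas are PAC learnable when every attribute is flipped independently with probability $p<1/2$, provided that the learner is told $p$. Goldman and Sloan (1995) removed this requirement for $k=1$ and left larger $k$ open. We settle the question: for every fixed $k$, the class is properly learnable in polynomial time from only an upper bound on $p$. We then determine the cost of not knowing $p$. With $n$ attributes and error $\varepsilon$, the optimal number of examples is $\tilde\Theta(n^{2k}/\varepsilon^2)$ when the rate is known and $\tilde\Theta(n^{k(k+1)}/\varepsilon^{2k})$ when it is not, as long as $n$ is at least polylogarithmic in $1/\varepsilon$. The transition is abrupt. Knowing $p$ to within a small multiple of $\varepsilon n^{-(k+1)/2}$ is as good as knowing it exactly, while an estimate that is coarser by a polylogarithmic factor is as bad as none. Finally, we show that the positive result extends neither to all concept classes nor to labels with an unknown noise rate of their own.

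## 1 Introduction

Training examples are often recorded with errors in their attributes. The basic PAC model of this situation is *uniform attribute noise*, in which each bit of each example is flipped independently with the same probability (Shackelford and Volper, 1988; Sloan, 1988). The first positive result in this model was that $k$-DNF formulas are learnable in polynomial time under any distribution (Shackelford and Volper, 1988). However, that algorithm takes the exact noise rate as input, and a learner who never sees a clean example has no direct way to measure it.

Is this input necessary? For label noise it is not: one can try many rates and keep the hypothesis that best fits the noisy sample (Angluin and Laird, 1988; Kearns, 1998). Under attribute noise, the best fit to noisy data can be a poor predictor on clean data (Sloan, 1988). Goldman and Sloan (1995) showed that an upper bound on the rate suffices for monomials, which by duality is the case $k=1$, and left $k$-DNF open. Decatur and Gennaro (1995) showed that an inverse-polynomially accurate estimate of the rate suffices, but this estimate must still be supplied. To our knowledge, no polynomial bound on time or on sample size was known for any $k\ge2$ with an unknown rate.

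We consider a learner who is told only an interval containing the rate. Our main results concern upper and lower bounds in this setting.

First, for every fixed $k$, a simple algorithm learns $k$-DNF in polynomial time from any interval bounded away from $1/2$ (Proposition 1). It removes as much noise as it can without producing negative probabilities.

Second, we find the optimal sample size up to logarithmic factors (Propositions 2–4). It is governed by the precision
$$\Delta_*=\varepsilon\, n^{-(k+1)/2}. \tag{1}$$
If the interval is shorter than about $\Delta_*$, then $n^{2k}/\varepsilon^2$ examples are necessary and sufficient. If it is longer, the answer is $\Delta_*^{-2k}=n^{k(k+1)}/\varepsilon^{2k}$. The two expressions agree for $k=1$, so the case solved earlier is the only one in which ignorance of the rate is free. For $k=2$, the sample size grows from $n^4/\varepsilon^2$ to $n^6/\varepsilon^4$.

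We also identify two limits of the positive result. There is a class of two concepts that needs $O(1/\varepsilon)$ examples with a known rate and exponentially many with an unknown rate (Proposition 5). If the labels are also flipped at an unknown rate, then $2$-DNF cannot be learned from any number of examples (Proposition 6).

## 2 Setup

A clean example $z\in\{0,1\}^n$ is drawn from an arbitrary unknown distribution $D$ and receives the label $y=f(z)$. The target $f$ is a $k$-DNF, that is, a disjunction of conjunctions of at most $k$ literals. The learner observes independent copies of $(x,y)$, where $x$ is obtained by flipping each bit of $z$ independently with probability $p$. A hypothesis $h$ is evaluated on clean data:
$$\operatorname{err}(h)=\Pr_{z\sim D}[h(z)\ne f(z)].$$

We assume $n\ge k$, and use *term* for a conjunction of exactly $k$ literals on distinct variables. There are $N=2^k\binom nk$ terms. Every $k$-DNF is a disjunction of terms, and we write $t\in f$ for the terms of one such representation. Let
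$$\nu(g)=\mathbb E_{z\sim D}[(1-f(z))\,g(z)],\qquad \pi=\nu(1)=\Pr[y=0].$$
Thus $\nu(t)=0$ for every $t\in f$, and $\operatorname{err}(h)=\nu(h)$ whenever $h\ge f$.

### 2.1 Knowledge of the Noise Rate

Fix $0<p_0<1/2$. The learner is given a closed interval $I\subseteq[0,p_0]$ that contains $p$.

**Definition 1 (Sample complexity).** $M(I)$ is the smallest number of examples with which some learner achieves $\operatorname{err}(h)\le\varepsilon$ with probability at least $9/10$, for every $D$, every $k$-DNF $f$, and every $p\in I$. The learner may be randomized, may take any amount of time, and may output any Boolean function.

A known rate corresponds to $I=\{p\}$ and an unknown rate to $I=[0,p_0]$. We write $\Lambda=\log(n/\varepsilon)$, and $\tilde\Theta$ hides powers of $\Lambda$. Unless the dependence is displayed, constants may depend on $k$ and $p_0$, and in lower bounds on $p$.

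## 3 Attribute Noise

Let $\partial_i g(z)=g(z\oplus e_i)-g(z)$, and let $\partial_S=\prod_{i\in S}\partial_i$. For any real $\lambda$, define
$$T_\lambda=\prod_{i=1}^n\Big(\mathrm{Id}+\frac{1-\lambda}{2}\,\partial_i\Big). \tag{2}$$
Since $\partial_i^2=-2\partial_i$, we have $T_\lambda T_{\lambda'}=T_{\lambda\lambda'}$. Put $\rho=1-2p$ and $\rho_0=1-2p_0$. Then $\mathbb E[g(x)\mid z]=T_\rho g(z)$, so noise attenuates each Fourier coefficient of degree $j$ by $\rho^j$. The matrix of $T_\rho$ is symmetric, and we use the same symbol for its action on signed measures.

A learner who believes the attenuation factor to be $r$ would undo it with $T_{1/r}$. This gives the *corrected mass*
$$L_r(g)=\mathbb E[(1-y)\,T_{1/r}g(x)]=\nu(T_{\rho/r}\,g). \tag{3}$$
We write $\hat L_r(g)$ for the corresponding sample average. When $r=\rho$, the correction is exact. When $r<\rho$, it removes more noise than was added, and the corrected mass of an event can be negative.

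### 3.1 Background: Learning with a Known Rate

The method of Shackelford and Volper (1988) can be described as follows. Estimate $L_\rho(t)=\nu(t)$ to accuracy $\varepsilon/(2N)$ for every term, and keep the terms whose estimate is at most $\varepsilon/(2N)$. All terms of $f$ are kept, and each kept term adds at most $\varepsilon/N$ to the error. This takes $O(n^{2k}\varepsilon^{-2}\log n)$ examples.

## 4 Learning $k$-DNF with an Unknown Rate

We now give two learners that do not need $\rho$. The first runs in polynomial time, and the second uses a nearly optimal number of examples. Table 1 compares them with the lower bounds of Section 5.

| Knowledge of $p$ | Optimal number of examples | Propositions |
|---|---|---|
| Exact | $\tilde\Theta(n^{2k}/\varepsilon^2)$ | 2, 4 |
| Interval of length at most $c\Delta_*$ | $\tilde\Theta(n^{2k}/\varepsilon^2)$ | 2, 4 |
| Interval of length at least $C\Delta_*\Lambda^{2k-2}$ | $\tilde\Theta(n^{k(k+1)}/\varepsilon^{2k})$ | 2, 3 |
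| Only the bound $p\le p_0$ | $\tilde\Theta(n^{k(k+1)}/\varepsilon^{2k})$ | 2, 3 |

*Table 1. Sample complexity of $k$-DNF for $\varepsilon\le c$ and $n\ge C\Lambda^4$. In the first three rows, the interval starts at a fixed positive rate. In every row, $\tilde O(n^{2k^2}/\varepsilon^{2k})$ examples suffice in polynomial time (Proposition 1).*

### 4.1 Learning in Polynomial Time

Clean negative examples never satisfy a term of $f$, whereas noise gives every pattern positive probability. Hence the clean negative examples cannot be a noisy version of any other distribution. This suggests applying the strongest correction that keeps all probabilities nonnegative.

The learner has a tolerance $\tau$ and a fine grid $\Gamma$ in $\{1-2q:q\in I\}$.

1. If the sample contains no positive example, output the constant $0$.
2. Call $r\in\Gamma$ *feasible* if $\hat L_r(t)\ge-\tau$ for every term $t$.
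3. Let $h_r$ be the disjunction of all terms with $\hat L_r(t)\le 2^{k+1}\tau$.
4. Output $h_r$ for the smallest feasible $r$.

To see how accurately this finds the rate, consider $f=z_1\wedge z_2$. Suppose that on negative examples $z_1$ and $z_2$ are independent Bernoulli($\delta$) bits, conditioned on not both being $1$. The correction $r=\rho(1-2\delta)$ is too strong, but it turns this distribution into a point mass at $00$, up to an error of $O(\delta^2)$. A mistake of order $\delta$ in the rate is therefore visible only at order $\delta^2$. For general $k$, the proof shows that it is always visible by order $\delta^k$.

**Proposition 1.** *Let $I\subseteq[0,p_0]$ and $\varepsilon,\beta\in(0,1/2)$. With $\tau=(\varepsilon/(16N))^k$, the learner above uses*
$$\big\lceil \rho_0^{-2k}(16N/\varepsilon)^{2k}\log(8N/\beta)\big\rceil$$
*examples and, with probability at least $1-\beta$, outputs a $k$-DNF with error at most $\varepsilon$. For fixed $k$, its running time is polynomial in $n$, $1/\varepsilon$, $1/\beta$ and $1/\rho_0$.*

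See Appendix A for the proof. Proposition 1 answers the question left by Goldman and Sloan (1995). By complementing labels it also applies to $k$-CNF.

### 4.2 Learning from the Optimal Number of Examples

Proposition 1 adds up the effect of a wrong rate over all $N$ terms, so it needs the rate to precision about $\varepsilon/n^k$. To do better, we assess a hypothesis as a whole. Its false positive rate is hard to estimate under noise, so we use a surrogate.

Let $R$ contain each coordinate independently with probability $\alpha=\rho_0/\sqrt n$, and define
$$G_h(z)=\Pr_R[\text{some } t\in h \text{ is true at } z \text{ and has all its variables in } R]. \tag{4}$$
This function is at least $\alpha^kh(z)$. Its noise-corrected estimator has constant variance, and an error of $\Delta$ in the rate changes its corrected mass by only $O(\sqrt n\,\Delta)$. It is therefore enough to have $\sqrt n\,\Delta\ll\varepsilon\alpha^k$, which is the precision (1).

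The second learner adds one test. On a fresh sample, it computes a median-of-means estimate of $L_r(G_{h_r})$ for each $r\in\Gamma$. It outputs $h_r$ for the smallest feasible $r$ whose estimate is at most $\varepsilon\alpha^k/4$.

**Proposition 2.** *There are constants $c,C>0$ such that, for all $\varepsilon,\beta\in(0,1/2)$, the second learner outputs a $k$-DNF with error at most $\varepsilon$ with probability at least $1-\beta$, using*

*(a) $C\,n^{k(k+1)}\varepsilon^{-2k}\log\frac{n}{\varepsilon\beta}$ examples for any $I\subseteq[0,p_0]$;*

*(b) $C\,n^{2k}\varepsilon^{-2}\log\frac{n}{\varepsilon\beta}$ examples if $I$ has length at most $c\Delta_*$.*

See Appendix B for the proof and the choice of $\tau$. We do not know how to compute $T_{1/r}G_h$ efficiently, so Proposition 2 bounds only the number of examples.

## 5 Cost of Not Knowing the Rate

Both learners use positive examples only to check that one exists. Could a learner who makes full use of them do better? We show that it could not, by constructing two worlds whose observations are nearly identical.

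Divide the attributes into $k$ long blocks and $k$ short blocks. In world A, the target is true when every short block is nonzero. In world B, it is true when every long block is nonzero. World B has a noise rate that is higher by about $\delta$, and world A imitates the extra flips within its clean distribution. Two effects determine the bound.

The first concerns the short blocks. Starting from all zeros, the extra flips make all $k$ of them nonzero with probability about $\delta^k$. World A cannot imitate this event on negative examples, but noticing its absence takes about $\delta^{-2k}$ examples.

The second concerns the long blocks. One extra flip in a long block occurs with probability about $n\delta$. In each of the other $k-1$ long blocks, noise lets us trade a small perturbation on strings of weight about $\sqrt n$ for one that is $\sqrt n$ times larger on strings of weight one. World A can thus place negative mass about $n\delta\cdot n^{(k-1)/2}$ where world B has positive examples. This mass reaches $\varepsilon$ when $\delta\approx\Delta_*$.

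**Proposition 3.** *Fix $k\ge1$ and $p\in(0,1/2)$. There are $c,C>0$ such that, if $\varepsilon\le c$, $n\ge C\Lambda^4$ and $I\supseteq[p,\;p+C\Delta_*\Lambda^{2k-2}]$, then*
$$M(I)\ \ge\ \frac{c}{\Lambda^{4k(k+1)}}\cdot\frac{n^{k(k+1)}}{\varepsilon^{2k}}.$$
*This holds even if the target is promised to be one of two known monotone $k$-DNF formulas.*

See Appendix C for the proof. Under these assumptions, with $C\ge1$, the required length $C\Delta_*\Lambda^{2k-2}$ is at most $\varepsilon$. For small $\varepsilon$, Proposition 3 therefore applies to $I=[0,p_0]$ with $p=p_0/2$.

The next proposition shows that the classical bound for a known rate is also tight. It is proved in Appendix D.

**Proposition 4.** *Fix $k\ge1$ and $p\in(0,1/2)$. There are $c,C>0$ such that $M(\{p\})\ge c\,n^{2k}/\varepsilon^2$ whenever $\varepsilon\le c$ and $n\ge C\Lambda^4$.*

## 6 Other Concept Classes and Noisy Labels

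So far, the target has had bounded width and the labels have been correct. Neither assumption can simply be dropped.

Noise pulls the Hamming weight of an example toward $n/2$. Without the rate, a learner may be unable to tell how far the weights have moved.

**Proposition 5.** *For every $n$, there is a class of two concepts on $\{0,1\}^n$ that can be learned from $O(1/\varepsilon)$ examples when $p\le p_0$ is known, but requires $2^{\Omega(n)}$ examples for $\varepsilon=1/5$ when only $p\le p_0$ is known.*

Label noise removes the zero probabilities from which our learners find the rate. It can then imitate attribute noise exactly.

**Proposition 6.** *Suppose that attributes are flipped at an unknown rate in $[0,1/4]$, and that labels are independently flipped at an unknown rate in $[0,1/3]$. For $\varepsilon\le1/23$, no learner for $2$-DNF on two variables can guarantee success with probability greater than $1/2$, whatever the sample size.*

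See Appendices E and F for the proofs.

## 7 Related Work and Discussion

The closest works are Shackelford and Volper (1988), Goldman and Sloan (1995), and Decatur and Gennaro (1995). Inverting the noise on $k$ attributes at a time comes from the first. Our feasibility rule extends the second, which estimates the rate from the literal that is violated least often. The third shows that some inverse-polynomial precision in the rate suffices. Propositions 2 and 3 locate the precision at which the sample complexity changes.

When each attribute has its own unknown rate, Goldman and Sloan (1995) show that only a very small amount of noise can be tolerated. Later work obtains positive results by fixing the uniform distribution (Bshouty et al., 2003) or by allowing a list of hypotheses (Cheraghchi et al., 2020). We keep a common rate, an arbitrary distribution, and a single hypothesis. A neighboring model hides attributes instead of flipping them, and $k$-DNF is learnable there too (Ben-David and Dichterman, 1998).

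**Identifying noise from zeros.** The principle of attributing as much as possible to noise appears in other settings. Schwarz and Van Bellegem (2010) identify an unknown Gaussian noise variance when the latent distribution vanishes on a set of positive measure. Blanchard et al. (2010) use a maximal mixture proportion in novelty detection. Here the main difficulty is quantitative: the rate can be found only slowly, and one must determine how much of this uncertainty affects prediction.

**Lower bound techniques.** Lemma 3 treats a noisy product measure as an analytic function of its bias. This technique is used for population recovery by De et al. (2017) and Polyanskiy et al. (2017). Our use of Markov's polynomial inequality is in the spirit of Nisan and Szegedy (1994). The final testing arguments are the standard methods of Le Cam and Assouad (see Tsybakov, 2009).

## 8 Conclusion and Future Work

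We showed that $k$-DNF is properly learnable in polynomial time under uniform attribute noise of unknown rate. Not knowing the rate raises the optimal sample size from $n^{2k}/\varepsilon^2$ to $n^{k(k+1)}/\varepsilon^{2k}$, and the change occurs at precision $\varepsilon n^{-(k+1)/2}$.

Our results leave three gaps. (i) The polynomial-time learner has exponent $2k^2$ in $n$, and we do not know whether the optimal exponent $k(k+1)$ can be attained efficiently. (ii) The bounds match only up to logarithmic factors and constants that depend on $k$ and the noise level. (iii) The lower bounds assume $n\ge C\log^4(n/\varepsilon)$, so they do not cover a fixed dimension with $\varepsilon\to0$.

## Appendix A. Proposition 1

We begin with facts that both learners use. Throughout, $\tau\le\varepsilon$ and $\theta=2^{k+1}\tau$. If no grid point passes its tests, a learner outputs the constant $0$.

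**The grid.** Let $M$ be the total number of examples. Choose $\Gamma$ so that every point of $\{1-2q:q\in I\}$ is within $\beta/(2Mn)$ of it. This takes $O(Mn/\beta)$ points. Replacing $\rho$ by the nearest grid point changes each flip probability by at most $\beta/(4Mn)$, and hence changes the law of the sample by at most $\beta/4$ in total variation. It does not change the error of any hypothesis. At a cost of $\beta/4$ in failure probability, we may therefore assume $\rho\in\Gamma$.

**Estimation.** Write $t'\sim t$ for the $2^k$ terms on the same variables as $t$, and $|t-t'|$ for the number of literals in which they differ. For any real $\delta$, (2) gives
$$T_{1-2\delta}\,t=\sum_{t'\sim t}\delta^{|t-t'|}(1-\delta)^{k-|t-t'|}\,t'. \tag{5}$$
When $1-2\delta=1/r\ge1$, the absolute values of the coefficients sum to $r^{-k}$.

Take $\lceil\rho_0^{-2k}\tau^{-2}\log(8N/\beta)\rceil$ examples. By Hoeffding's inequality, with probability at least $1-\beta/4$, all $N$ events $\{y=0,\ t'(x)=1\}$ have empirical frequency within $\rho_0^k\tau$ of their probability. By (5),
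$$|\hat L_r(t)-L_r(t)|\le\tau\qquad\text{for all } r\in\Gamma \text{ and all terms } t. \tag{6}$$
In particular, $\rho$ is feasible, since $L_\rho(t)=\nu(t)\ge0$.

If $\Pr[y=1]>\varepsilon$, this sample contains a positive example with probability at least $1-\beta/4$. Outside that failure event, Step 1 returns the constant $0$ only when its error is at most $\varepsilon$. If the learner passes Step 1, then $f$ has at least one term. We assume this and (6) from now on.

**Lemma 1.** *Let $r\le\rho$ be feasible, and put $\delta=(1-r/\rho)/2\in[0,1/2]$. Then:*

*(a) $h_r\ge f$;*

*(b) $\pi\delta\le(2\tau)^{1/k}$;*

*(c) $\nu(t)\le2\theta+\pi\delta$ for every $t\in h_r$.*

*Proof.* Let $b(t)=L_r(t)+2\tau$. Feasibility and (6) give $b(t)\ge0$. By (3), $\nu(t)=L_r(T_{r/\rho}t)$. The coefficients in (5) sum to one, so
$$\nu(t)+2\tau=\sum_{t'\sim t}\delta^{|t-t'|}(1-\delta)^{k-|t-t'|}\,b(t'). \tag{7}$$
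Also $\sum_{t'\sim t}b(t')=\pi+\theta$, because $\sum_{t'\sim t}t'=1$.

Let $t\in f$, so that the left side of (7) is $2\tau$. Keeping only $t'=t$ gives $b(t)\le2^k\cdot2\tau=\theta$. Therefore $\hat L_r(t)\le b(t)-\tau\le\theta$, which proves (a).

Every coefficient in (7) is at least $\delta^k$, so the same identity gives $\delta^k\pi\le2\tau$. Since $\pi\le1$, this proves (b).

For $t\in h_r$, we have $b(t)\le\theta+3\tau$. Every coefficient with $t'\ne t$ is at most $\delta$. Hence
$$\nu(t)\le\theta+\tau+\delta(\pi+\theta)\le2\theta+\pi\delta,$$
using $\tau\le\theta/4$ and $\delta\le1/2$. ∎

**Proof of Proposition 1.** Since $\rho$ is feasible, the selected $r$ is at most $\rho$. By Lemma 1,
$$\operatorname{err}(h_r)=\nu(h_r)\le N\big(2\theta+(2\tau)^{1/k}\big).$$
For $\tau=(\varepsilon/(16N))^k$, we have $2\theta\le\varepsilon/(2N)$ and $(2\tau)^{1/k}\le\varepsilon/(8N)$. The error is therefore at most $\varepsilon$, and the total failure probability is at most $3\beta/4$. The learner computes $N$ frequencies and evaluates (5) for each term and each grid point, which takes polynomial time. ∎

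## Appendix B. Proposition 2

**Lemma 2.** *Let $h$ be any disjunction of terms, and let $r\ge\rho_0$ satisfy $0\le\rho-r\le n^{-1/2}$. For every $z$:*

*(a) $\alpha^kh(z)\le G_h(z)\le\alpha^k\sum_{t\in h}t(z)$;*

*(b) $|T_{\rho/r}G_h(z)-G_h(z)|\le2\sqrt n\,(\rho-r)$;*

*(c) $\mathbb E[(T_{1/r}G_h(x))^2\mid z]\le e^3$.*

*Proof.* The variables of a given term all lie in $R$ with probability $\alpha^k$. Considering one true term gives the lower bound in (a), and a union bound gives the upper bound.

Write $G_h=\mathbb E_R F_R$, where $F_R$ takes values in $\{0,1\}$ and depends only on the coordinates in $R$. The function $\partial_SF_R$ vanishes unless $S\subseteq R$, and it is always bounded by $2^{|S|}$. Consequently,
$$\|\partial_SG_h\|_\infty\le(2\alpha)^{|S|}\qquad\text{for every } S. \tag{8}$$

Let $\kappa=(1-\rho/r)/2$. Since $r\ge\rho_0$, we have $2\alpha|\kappa|\le(\rho-r)/\sqrt n\le1/n$. Expanding (2) and applying (8) gives
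$$|T_{\rho/r}G_h-G_h|\le(1+2\alpha|\kappa|)^n-1\le e^{\sqrt n(\rho-r)}-1\le2\sqrt n\,(\rho-r),$$
which is (b).

For (c), let $s_i\in\{0,1\}$ indicate whether bit $i$ was flipped. For any $g$, we have $g(x)=\prod_i(\mathrm{Id}+s_i\partial_i)g(z)$. Multiplying by the factors of $T_{1/r}$ and using $\partial_i^2=-2\partial_i$,
$$T_{1/r}G_h(x)=\prod_i(\mathrm{Id}+\xi_i\partial_i)\,G_h(z),\qquad \xi_i=\frac{1-1/r}{2}+\frac{s_i}{r}.$$
The $\xi_i$ are independent, with mean $\kappa$ and variance at most $1/(4\rho_0^2)$. Expanding around their means gives
$$T_{1/r}G_h(x)=\sum_S c_S\prod_{i\in S}(\xi_i-\kappa),\qquad c_S=\partial_S\prod_{i\notin S}(\mathrm{Id}+\kappa\partial_i)\,G_h(z).$$
By (8), $|c_S|\le(2\alpha)^{|S|}(1+2\alpha|\kappa|)^n\le e\,(2\alpha)^{|S|}$. The products for different sets $S$ are orthogonal. Hence the second moment is at most
$$e^2\sum_S(\alpha^2/\rho_0^2)^{|S|}=e^2(1+1/n)^n\le e^3.\qquad∎$$

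**Proof of Proposition 2.** Put
$$\gamma=\frac{\varepsilon\alpha^k}{8},\qquad \Delta_0=\frac{\varepsilon\alpha^k}{4\sqrt n}=\frac{\rho_0^k}{4}\,\Delta_*,\qquad \tau_0=\frac{\varepsilon}{2^{k+5}N}.$$
In case (a), take $\tau=\min\{\tau_0,(\Delta_0/4)^k\}$. In case (b), assume that $I$ has length at most $\Delta_0/2$ and take $\tau=\tau_0$. We use the grid and the first sample of Appendix A.

Condition on the first sample, which fixes every $h_r$. For $r\in\Gamma$ with $0\le\rho-r\le n^{-1/2}$, the variable $(1-y)T_{1/r}G_{h_r}(x)$ has mean $L_r(G_{h_r})$ and second moment at most $e^3$. By Chebyshev's inequality, an average of $O(\gamma^{-2})$ copies is within $\gamma$ of the mean with probability at least $3/4$. Take the median of $O(\log(|\Gamma|/\beta))$ such averages. With probability at least $1-\beta/4$, the estimate is then within $\gamma$ for all these $r$ simultaneously. The learner accepts $r$ when its estimate is at most $2\gamma$.

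*The true value is accepted.* By Lemma 2(a) and (6),
$$L_\rho(G_{h_\rho})=\nu(G_{h_\rho})\le\alpha^kN(\theta+\tau)\le\gamma.$$
Thus $\rho$ is feasible and accepted, and the selected $r$ satisfies $r\le\rho$.

*The selected hypothesis is accurate.* Lemma 1(a) gives $\operatorname{err}(h_r)=\nu(h_r)\le\pi$, so we may assume $\pi>\varepsilon$. In both cases,
$$\pi(\rho-r)\le\Delta_0. \tag{9}$$
In case (b), this follows from the length of $I$. In case (a), Lemma 1(b) gives $\pi(\rho-r)=2\rho\pi\delta\le2(2\tau)^{1/k}\le\Delta_0$.

It follows that $\rho-r\le\Delta_0/\varepsilon\le n^{-1/2}$. Therefore the estimate at $r$ is accurate, and $L_r(G_{h_r})\le3\gamma$. Lemma 2 and (9) now give
$$\alpha^k\nu(h_r)\le\nu(G_{h_r})\le L_r(G_{h_r})+2\sqrt n\,\pi(\rho-r)\le3\gamma+2\sqrt n\,\Delta_0=\tfrac78\,\varepsilon\alpha^k.$$
The error is at most $\varepsilon$, and the total failure probability is at most $\beta$.

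*Sample size.* We have $\gamma^{-2}=O(n^k/\varepsilon^2)=O(\tau^{-2})$ and $|\Gamma|=O(Mn/\beta)$. Hence $M=O(\tau^{-2}\log\frac n{\varepsilon\beta})$ examples suffice. In case (b), $\tau^{-2}=O(n^{2k}/\varepsilon^2)$. In case (a), $\tau^{-2}=O(n^{k(k+1)}/\varepsilon^{2k})$, since $k(k+1)\ge2k$. ∎

## Appendix C. Proposition 3

For a signed or complex measure on a cube, $\|\cdot\|$ denotes the $\ell_1$ norm. Inequalities between measures are pointwise. On a block of $m$ bits, let $U_0$ be the point mass at zero, let $U_1$ be uniform on strings of weight one, and put
$$V=U_1-U_0,\qquad B_s(u)=s^{|u|}(1-s)^{m-|u|}.$$
For $s\in[0,1]$, $B_s$ is the product Bernoulli distribution. Throughout, $\rho=1-2p$ and
$$d=\lceil3k^2\log_2(n/\varepsilon)\rceil,\qquad \ell=64d^4,\qquad \zeta=e^{1/p}2^{-d}.$$
Since $3k^2-k(k+1)\ge1$,
$$M\zeta\le e^{1/p}\varepsilon\qquad\text{whenever } M\le n^{k(k+1)}/\varepsilon^{2k}. \tag{10}$$

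The first lemma replaces $V$ by a much smaller signed measure that looks the same after noise.

**Lemma 3.** *On a block of $m\ge\ell$ bits, there is a signed measure $W$ of total mass zero such that*
$$\|W\|\le4d^2/\sqrt m\le1/2,\qquad \|T_\rho(V-W)\|\le\zeta.$$

*Proof.* Let $J=[0,1/(2\sqrt m)]$. Markov's inequality states that a real polynomial $P$ of degree at most $d$ satisfies $\sup_J|P'|\le(2d^2/|J|)\sup_J|P|$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $J$, of total variation norm at most $4d^2\sqrt m$, such that $\int P\,d\sigma=P'(0)$ for all such $P$. Define
$$W=\frac1m\int B_s\,d\sigma(s).$$
The norm bound is immediate, and taking $P=1$ shows that the total mass is zero.

The identity $T_\rho B_s=B_{p+\rho s}$ holds for all complex $s$. For $|s|\le m^{-1/2}$, the Cauchy–Schwarz inequality gives
$$\|T_\rho B_s\|\le\Big(\sum_u\frac{|B_{p+\rho s}(u)|^2}{B_p(u)}\Big)^{1/2}=\Big(1+\frac{\rho^2|s|^2}{p(1-p)}\Big)^{m/2}\le e^{1/p}.$$
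Fix $\varphi:\{0,1\}^m\to[-1,1]$, and let $F(s)=\langle\varphi,T_\rho B_s\rangle$. By Cauchy's estimate, the $j$th Taylor coefficient of $F$ at zero has modulus at most $e^{1/p}m^{j/2}$. Its Taylor polynomial $F_d$ of degree $d$ therefore satisfies $|F-F_d|\le\zeta$ on $J$.

The derivative of $B_s$ at zero is $mV$, so $m\langle\varphi,T_\rho V\rangle=F'(0)=\int F_d\,d\sigma$. Hence
$$|\langle\varphi,T_\rho(V-W)\rangle|=\frac1m\Big|\int(F_d-F)\,d\sigma\Big|\le\zeta.$$
Maximizing over $\varphi$ completes the proof. ∎

The second lemma shows that noise can hide whether a short block is ever zero.

**Lemma 4.** *On a block of $\ell$ bits, there is a distribution $\mu$ with $\mu(0)=1/10$ and the following property. For every $\delta\in[0,1/(20\ell)]$, there is a distribution $\mu'$ with*
$$\mu'(0)=0,\qquad \|T_\rho(\mu'-T_{1-2\delta}\,\mu)\|\le\zeta.$$

*Proof.* Take $W$ from Lemma 3 with $m=\ell$, and let
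$$Y=U_0+\frac{V-W}{1+W(0)}=\frac{U_1-(W-W(0)U_0)}{1+W(0)}.$$
Then $Y$ has total mass one, $Y(0)=0$, $\|Y\|\le3$, and $\|T_\rho(Y-U_0)\|\le2\zeta$. Define
$$\mu=\frac1{10}U_0+\frac9{10}\frac{|Y|}{\|Y\|}.$$
Under $T_{1-2\delta}$, no bit is flipped with probability at least $1/2$. Thus $T_{1-2\delta}\mu\ge\mu/2\ge0.15\,|Y|$. Also $b=(T_{1-2\delta}\mu)(0)\le0.1+\delta\le0.15$. Therefore
$$\mu'=T_{1-2\delta}\,\mu+b\,(Y-U_0)$$
is nonnegative, has mass one, and vanishes at zero. The required distance is at most $2b\zeta\le\zeta$. ∎

**Proof of Proposition 3.** Let $m=\lfloor n/(2k)\rfloor$. For large enough $C$, we have $m\ge\ell$. Split the attributes into $k$ long blocks $u_1,\dots,u_k$ of $m$ bits, $k$ short blocks $v_1,\dots,v_k$ of $\ell$ bits, and a remainder. The two targets are
$$f_A=\bigwedge_{i=1}^k[v_i\ne0],\qquad f_B=\bigwedge_{i=1}^k[u_i\ne0].$$
Distributing the conjunction shows that both are monotone $k$-DNF formulas. Set
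$$a=9\varepsilon,\qquad w=\frac{4d^2}{\sqrt m},\qquad \delta=\frac{4a\,w^{k-1}}{m},\qquad S=T_{1-2\delta}.$$
For small enough $c$, we have $a\le10^{-k}\le2^{-k-2}$ and $n\delta\le1/20$.

World A has noise operator $T_\rho$ and rate $p$. World B has noise operator $T_\rho S$ and rate $p+\rho\delta$. Since $\delta=O(\Delta_*\Lambda^{2k-2})$, both rates lie in $I$.

*Step 1: the long blocks of negative examples.* Take $W$ from Lemma 3, and choose a distribution $\bar W$ with $|W|\le w\bar W$. Define
$$E=(U_0+U_1)^{\otimes k}-U_1^{\otimes k},\qquad Q_B=\frac{E}{2(2^k-1)}+\frac12\,U_0\otimes\bar W^{\otimes(k-1)}.$$
The measure $E$ is nonnegative and has mass $2^k-1$. Thus $Q_B$ is a distribution, and under it some long block is always zero. Let
$$Q_A=SQ_B+a\big(V^{\otimes k}-V\otimes W^{\otimes(k-1)}\big).$$
This has total mass one. We claim that
$$Q_A\ge a\,U_1^{\otimes k}, \tag{11}$$
so that $Q_A$ is also a distribution.

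Under $S$, no bit of the long blocks is flipped with probability at least $1/2$. With probability at least $m\delta/2$, exactly one is flipped and it lies in the first block. Keeping only these two events, and using $m\delta/4=aw^{k-1}$,
$$SQ_B\ge\frac{E}{4(2^k-1)}+\Big(\frac14U_0+aw^{k-1}U_1\Big)\otimes\bar W^{\otimes(k-1)}.$$
On the other hand,
$$V^{\otimes k}\ge U_1^{\otimes k}-E,\qquad |V\otimes W^{\otimes(k-1)}|\le w^{k-1}(U_0+U_1)\otimes\bar W^{\otimes(k-1)}.$$
Since $a\le2^{-k-2}$ and $aw^{k-1}\le1/4$, these three inequalities prove (11). Replacing $V$ by $W$ one block at a time also gives
$$\|T_\rho(Q_A-SQ_B)\|\le k2^k\zeta. \tag{12}$$

*Step 2: the two worlds.* In each world the two labels are equally likely. Given the label, the three groups of attributes are independent, with the clean laws below. Here $\mu$ and $\mu'$ come from Lemma 4.

| World | Label | Long blocks | Short blocks | Remainder |
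|---|---|---|---|---|
| A | 0 | $Q_A$ | $B_\delta^{\otimes k}$ conditioned on $f_A=0$ | $B_\delta$ |
| A | 1 | $S(U_1^{\otimes k})$ | $(\mu')^{\otimes k}$ | $B_\delta$ |
| B | 0 | $Q_B$ | $U_0^{\otimes k}$ | $U_0$ |
| B | 1 | $U_1^{\otimes k}$ | $\mu^{\otimes k}$ | $U_0$ |

The labels agree with $f_A$ in world A and with $f_B$ in world B.

Let $\Omega$ be the distribution in which the long blocks follow $U_1^{\otimes k}$ and all other bits are zero. On its support, $f_A=0$ and $f_B=1$. By (11) and $(1-\delta)^n\ge1/2$, the clean distribution of world A is at least $(a/4)\Omega$. That of world B is at least $(10^{-k}/2)\Omega\ge(a/4)\Omega$. Every hypothesis therefore satisfies
$$\operatorname{err}_A(h)+\operatorname{err}_B(h)\ge a/4>2\varepsilon.$$
If a learner succeeds with probability $9/10$ in both worlds, the laws of its sample in the two worlds must be at total variation distance at least $4/5$.

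*Step 3: the observations are close.* Let $P_A$ and $P_B$ be the laws of one observed example. Let $P'$ equal $P_B$, except that the observed short blocks of negative examples are distributed as in world A. By (12), Lemma 4, and $SU_0=B_\delta$,
$$\|P_A-P'\|\le k2^k\zeta.$$

To compare $P'$ with $P_B$, draw $v\sim B_\delta^{\otimes k}$ and flip its bits at rate $p$ to obtain $\tilde v$. On negative examples, the short blocks have the law of $\tilde v$ under $P_B$, and the law of $\tilde v$ given $f_A(v)=0$ under $P'$.

Given $\tilde v$, the bits of $v$ are independent. By Bayes' rule, each equals $1$ with probability at most $\delta/p$, since each value of an observed bit has probability at least $p$. Hence
$$\Pr[f_A(v)=1\mid\tilde v]\le\eta,\qquad \eta=(\ell\delta/p)^k.$$
The likelihood ratio of $P'$ to $P_B$ is $1$ on positive examples and $\Pr[f_A(v)=0\mid\tilde v]/\Pr[f_A(v)=0]$ on negative ones. If $\eta\le1/2$, it is within $2\eta$ of $1$, so $\chi^2(P'\,\|\,P_B)\le4\eta^2$.

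Now suppose that
$$1\le M\le\min\Big\{\frac1{50\eta^2},\ \frac{n^{k(k+1)}}{\varepsilon^{2k}}\Big\}.$$
Then $\eta\le1/2$. Pinsker's inequality, the bound $\mathrm{KL}\le\chi^2$, and (10) give
$$\mathrm{TV}(P_A^{\otimes M},P_B^{\otimes M})\le k2^kM\zeta+\sqrt{2M}\,\eta\le k2^ke^{1/p}\varepsilon+\frac15<\frac45$$
for small enough $c$. No learner can succeed with this many examples, or with none. Finally,
$$\ell\delta=O(\Delta_*\Lambda^{2k+2}),\qquad\text{so}\qquad \eta^{-2}\ge c'\,\Delta_*^{-2k}\Lambda^{-4k(k+1)}$$
for a constant $c'>0$. This proves the proposition. ∎

## Appendix D. Proposition 4

We keep $m,\ell,\zeta$ and $E$ from Appendix C. Take $\mu$ and $\mu'$ from Lemma 4 with $\delta=0$. Put $a=20\varepsilon$, and choose $c$ so that $a\le10^{-k}$. Use $k$ long blocks and one short block $v$, and set all remaining bits to zero.

For $j\in[m]^k$, let $u^j$ be the setting of the long blocks with a single one in position $j_i$ of block $i$, for each $i$. Let $t_j$ be the conjunction of these $k$ variables. Write $[u]$ for the point mass at $u$, and define
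$$V_j=\bigotimes_{i=1}^k([e_{j_i}]-U_0).$$
For $\sigma\in\{0,1\}^{[m]^k}$, the target is the $k$-DNF
$$f_\sigma=v^{(1)}\vee\dots\vee v^{(\ell)}\vee\bigvee_{j:\sigma_j=1}t_j,$$
where $v^{(1)},\dots,v^{(\ell)}$ are the bits of $v$.

The labels are equally likely. A positive example has $u=u^j$ for a uniform $j$, with $v\sim\mu$ if $\sigma_j=1$ and $v\sim\mu'$ otherwise. A negative example has $v=0$ and
$$u\sim Q_\sigma=\frac{E}{2^k-1}+\frac a{m^k}\sum_{j:\sigma_j=0}V_j.$$
We have $m^{-k}\sum_j|V_j-[u^j]|=E$ and $a\le2^{-k-2}$. Thus $Q_\sigma$ is a distribution with $Q_\sigma(0)\ge2^{-k-1}$. Its support consists of points with a zero block and the points $u^j$ with $\sigma_j=0$. The labels therefore agree with $f_\sigma$.

Each point $(u^j,0)$ has label $\sigma_j$ and probability at least $a/(2m^k)$. A hypothesis with error at most $\varepsilon$ mislabels at most a tenth of these points. For a successful learner, the expected mislabeled fraction is therefore at most $1/5$ for every $\sigma$.

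Suppose that $\sigma$ and $\sigma'$ differ only at $j$. The observed laws of positive examples differ by at most $\zeta$ in norm. For negative examples,
$$\chi^2(T_\rho Q_\sigma\,\|\,T_\rho Q_{\sigma'})\le\frac{2^{k+1}a^2}{m^{2k}}\sum_u\frac{(T_\rho V_j)(u)^2}{B_p^{\otimes k}(u)}=\frac{2^{k+1}a^2}{m^{2k}}\Big(\frac{\rho^2}{p(1-p)}\Big)^k.$$
Let $M\le c\,n^{2k}/\varepsilon^2$, with $c$ small. Change first the positive and then the negative examples. By (10) and Pinsker's inequality, the laws of the two samples are within $1/2$ in total variation.

Now draw $\sigma$ uniformly. Given all its other coordinates, any learner guesses $\sigma_j$ incorrectly with probability at least $(1-1/2)/2=1/4$. The expected mislabeled fraction is thus at least $1/4$, a contradiction. ∎

## Appendix E. Proposition 5

Let $\delta=\min\{p_0,1/4\}$. Define $f_A(z)=0$ if and only if $\big||z|/n-\delta\big|\le\delta/4$, and $f_B(z)=0$ if and only if $z=0$.

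*Known rate.* On negative examples, the statistic $(|x|/n-p)/\rho$ has mean at least $3\delta/4$ under $f_A$ and mean zero under $f_B$. Its range has length at most $1/\rho_0$. By Hoeffding's inequality, a constant number of negative examples identifies the target with probability at least $19/20$. Draw $O(1/\varepsilon)$ examples, and output the constant $1$ if too few are negative. If $\Pr[y=0]>\varepsilon$, this happens with probability at most $1/20$. Otherwise the constant $1$ has error at most $\varepsilon$.

*Unknown rate.* Consider two worlds with equally likely labels. World A has rate $0$, negative examples from $B_\delta$, and positive examples from $B_{2\delta(1-\delta)}$. World B has rate $\delta$, negative examples from $U_0$, and positive examples from $B_\delta$. Their observed laws are identical.

Now condition each clean law on agreeing with its target, $f_A$ or $f_B$. Since $2\delta(1-\delta)\ge3\delta/2$, Hoeffding's inequality shows that each law changes by only $e^{-\Omega(n)}$ in total variation. The negative examples of A and the positive examples of B are both this close to $B_\delta$. Hence every $h$ satisfies
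$$\operatorname{err}_A(h)+\operatorname{err}_B(h)\ge\tfrac12-e^{-\Omega(n)}>\tfrac25$$
for large $n$. A successful learner must distinguish the two worlds, which requires $2^{\Omega(n)}$ examples. ∎

## Appendix F. Proposition 6

Let $\lambda=\sqrt{41}/3$ and $Z=10+6\lambda<23$. In world B, the target is $z_1z_2\vee\bar z_1\bar z_2$. The points $11,10,01,00$ have probabilities $9/Z,\ 3\lambda/Z,\ 3\lambda/Z,\ 1/Z$. The attribute noise rate is $1/4$, and the labels are correct. The observed probabilities, multiplied by $16Z$, are:

| | $x=11$ | $x=10$ | $x=01$ | $x=00$ |
|---|---|---|---|---|
| $y=1$ | $82$ | $30$ | $30$ | $18$ |
| $y=0$ | $18\lambda$ | $30\lambda$ | $30\lambda$ | $18\lambda$ |

Since $\lambda^2=82/18$, the odds of $y=1$ are $\lambda$ at $x=11$ and $1/\lambda$ at the other three points.

In world A, the target is $z_1z_2$, and the clean distribution is the law of $x$ in world B. There is no attribute noise, and labels are flipped with probability $1/(1+\lambda)<1/3$. The two worlds have exactly the same observed law.

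The targets disagree at $00$. This point has clean probability $1/Z$ in world B and $18(1+\lambda)/(16Z)$ in world A, and both exceed $1/23$. No hypothesis has error at most $1/23$ in both worlds, so the two success probabilities of any learner sum to at most one. ∎
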